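# Counting fractional values in LP relaxations with side constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

An extreme point of a precedence constrained linear program with $q$ side constraints has at most $q$ distinct fractional values. The Bienstock–Zuckerberg algorithm is built on this fact, and we determine how far it extends. Among 0/1 polytopes it holds only for those defined by precedences, bounds and fixed variables. Counting values modulo 1 in integral polytopes, the worst case is $q(q+1)$ for totally unimodular systems, $3q^2+O(q)$ for perfect matchings, and $2^{q+1}-2$ for totally balanced set partitioning. The first stays quadratic, and the last exponential, under every injective affine change of variables chosen before the side constraints. For any class of 0/1 polytopes, the worst case is either polynomially bounded or exactly $2^{q+1}-2$ for all $q$.

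## 1 Introduction

We study linear programs obtained by adding $q$ arbitrary side constraints to a large integral polytope. An extreme point of such a program can have a great many fractional entries. Bienstock and Zuckerberg [BZ10] observed that when the polytope is defined by precedence constraints, these entries take at most $q$ different values. Their algorithm searches for the corresponding partition of the variables, solving small linear programs with one variable per class. They also proved a weaker structure theorem for totally unimodular systems, and suggested that their approach should apply more widely.

We show that no other 0/1 polytope satisfies their bound, even for $q=1$. This is the first case of a general theorem: if a 0/1 polytope falls short of the trivial bound $2^{k+1}-2$ with $k$ side constraints, for a single $k$, then it has $O(q^k)$ values with $q$ side constraints, for every $q$.

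We then locate several classical polytopes on this scale. Totally unimodular systems can have quadratically many values, and we construct one for which no affine change of variables avoids this. Perfect matching polytopes can have three times as many, and asymptotically no more. Totally balanced systems, though also integral and tractable, are as bad as any 0/1 polytope can be.

## 2 Definitions and Preliminaries

### 2.1 The Number of Fractional Values

**Definition 1** *For a polytope $P$ and $q\ge1$, let $\varphi(P,q)$ be the largest number of distinct nonzero fractional parts $\hat x_j-\lfloor \hat x_j\rfloor$ in an extreme point $\hat x$ of $\{x\in P: Dx\le d\}$, over all systems $Dx\le d$ with at most $q$ rows. For a class $\mathcal P$, let $\varphi(\mathcal P,q)=\sup_{P\in\mathcal P}\varphi(P,q)$.*

For a nonempty face $F$, let $\operatorname{lin}F$ be the span of $F-F$. The *slope* of an affine function on $F$ is the restriction of its linear part to $\operatorname{lin}F$. Let $\rho(F)$ be the number of distinct nonzero slopes of the coordinates $x_j$. We write $[k]=\{1,\dots,k\}$ and $a_+=\max(a,0)$.

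**Lemma 2** *We have $\varphi(P,q)\ge\max\{\rho(F):\dim F\le q\}$, with equality if $P$ is integral.*

*Proof:* Given $F$, choose $\dim F$ coordinates that determine the points of its affine hull. For $\hat x$ in the relative interior of $F$, the constraints $x_j\le\hat x_j$ on these coordinates make $\hat x$ extreme. For generic $\hat x$, none of the functions $x_i$ or $x_i-x_j$ that are nonconstant on $F$ has an integer value. This proves the inequality.

Conversely, an extreme point $\hat x$ lies in a face $F$ of dimension at most $q$ [BZ10, Lemma 5]. If $v$ is an integral vertex of $F$, the fractional part of $\hat x_j$ is that of $(\hat x-v)_j$, which depends only on the slope of $x_j$. ■

On a face of a 0/1 polytope, nonconstant coordinates with the same slope are equal. Each is determined by its values at $\dim F+1$ affinely independent vertices, so $\varphi(P,q)\le2^{q+1}-2$.

### 2.2 Background

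#### 2.2.1 The Precedence Constrained Case

Lemma 6 of [BZ10] states that $\varphi(P,q)\le q$ when $P$ is defined by constraints $x_i\le x_j$ and $0\le x_j\le1$. The algorithm of that paper imposes $x_i=x_j$ within each class of a partition. For any $P$, each extreme point is the unique optimum of some objective. Thus any method of this kind needs at least $\varphi(P,q)$ classes in the worst case, however it chooses its partitions.

The choice of variables matters. Consider the scheduling model of [BZ10] with two periods and one facility. Take a job $(a,b)$ for each $0\le a\le b\le q+1$, with precedences that make cumulative production nondecreasing in $a$ and $b$. Given $0=\alpha_0\le\alpha_1\le\dots\le\alpha_{q+1}=1$, perform a fraction $\alpha_a$ of job $(a,b)$ in the first period and $\alpha_b-\alpha_a$ in the second. These schedules form a $q$-dimensional face with quadratically many slopes. Passing to cumulative variables [BZ10, Lemma 3] reduces the count to $q$.

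We therefore allow a *change of variables*, meaning any affine map $\Lambda:P\to R^N$ that is injective. The map may depend on $P$ and $q$, and $N$ is unrestricted.

#### 2.2.2 Previous work

For totally unimodular systems, Theorem 7 of [BZ10] writes an extreme point as an integer vector plus a combination of $q$ vectors whose entries are bounded by the rank of the binding constraints. For network flows these vectors are cycles [BZ10, Corollary 8]. Neither statement counts values. The algorithm is studied further in [MEGMQR18].

Our counts for these two classes in their given variables (Lemma 3) are short consequences of classical facts. One is Heller's theorem [H57]. The other is the edge count $3q-3$, which also appears in the bound of Brualdi and Gibson on facets of faces of the Birkhoff polytope [BG77], [P15].

Section 4 adapts to polyhedral cones the Sauer–Shelah lemma [Sa72], [Sh72], its version for larger alphabets [KM78], and the reduction to down-sets of [A83], [F83]. A lattice version of that lemma, due to Babai and Frankl (see [CCDFM20]), applies to face lattices. Its bound is the number of low-dimensional faces, which can be exponential in the dimension. Section 5 uses tight cut decomposition [ELP82], [L87].

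## 3 Our results

The worst cases for specific classes are as follows.

| Class | $\varphi(\mathcal P,q)$ | Source |
|---|---|---|
| Precedence constraints | $q$ | [BZ10] |
| Network flows, integer data, $q\ge2$ | $6q-6$ | Lemma 3 |
| Totally unimodular, integer right-hand side | $q(q+1)$ | Lemma 3 |
| Perfect matchings | $3q^2+O(q)$ | Theorem 14 |
| Totally balanced set partitioning | $2^{q+1}-2$ | Theorem 6 |

Theorems 5 and 6 give the lower bounds that survive changes of variables. Theorem 8 is the general dichotomy, and Corollary 9 characterizes precedence constraints.

**Note:** The lower bounds limit methods that identify variables. They do not cover extended formulations, or the arbitrary equations permitted by the general template of [BZ10]. The upper bounds concern the structure of solutions and make no claim about running time.

**Lemma 3** *(a) If $P=\{x:Ax\le b\}$ is a polytope with $A$ totally unimodular and $b$ integral, then $\varphi(P,q)\le q(q+1)$. (b) If $P$ is a network flow polytope with integer data and $q\ge2$, then $\varphi(P,q)\le6q-6$. Both bounds are attained.*

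*Proof:* (a) For a face $F$ of dimension $r\le q$, the space $\operatorname{lin}F$ is the null space of a row submatrix of $A$. Pivoting gives a basis whose vectors are the columns of a totally unimodular matrix. The rows of this matrix are the slopes. By [H57], a totally unimodular matrix with $r$ columns has at most $r(r+1)$ distinct nonzero rows.

For equality, take $0=p_0\le p_1\le\dots\le p_q\le1$. For each $i<j$, add variables equal to $p_j-p_i$ and to $1+p_i-p_j$. The matrix is a transposed digraph incidence matrix with unit rows and columns appended, so it is totally unimodular.

(b) Here $\operatorname{lin}F$ is the circulation space of a subgraph of cycle rank at most $q$. Delete the bridges, whose slopes are zero. Arcs meeting at a node of degree two have the same slope up to sign, so suppress such nodes. A component of cycle rank $r\ge 1$ becomes a single loop if $r=1$, and has at most $3r-3$ edges otherwise. In total there are at most $3q-3$ slopes up to sign.

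For equality, take a 3-edge-connected cubic multigraph on $2q-2$ nodes. Replace each edge $uv$ by arcs $(u,w)$ and $(v,w)$ into a new node $w$, and consider circulations with $-1\le x\le1$. The two arcs have opposite slopes. Different edges give non-proportional slopes, since some cycle contains either one and avoids the other. ■

The example in (a) becomes precedence constrained if we keep only the variables $p_i$. We next construct one that no change of variables can repair.

Let $q\ge2$ and $h=\lfloor q/2\rfloor$. Start with the simplex $0\le p_1\le\dots\le p_q\le1$. A *gadget* has variables $w,w',a_l,a'_l\in[0,1]$, for $l\in[q]$, and a $3\times3$ matrix $Y$, subject to
$$a_l\ge w,\quad a_l\ge p_l,\quad a'_l\ge w',\quad a'_l\ge p_l,\qquad Y\text{ doubly stochastic}.$$
The entry $Y_{11}$ is not a new variable; it stands for $w-w'$. Let $P$ be the polytope with $B$ gadgets that share only $p$. We will choose $B$ later.

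This system is totally unimodular. The constraints not involving $Y$, together with the rows $w-w'$, have at most one $1$ and one $-1$ per row. Each matrix $Y$ is then attached by a 2-sum [Sc86, Section 19.4]: if $(A\ \ a)$ and $\binom{b^T}{A'}$ are totally unimodular, then so is $\begin{pmatrix}A&ab^T\\0&A'\end{pmatrix}$. Here $a$ is the column of $Y_{11}$ and $b^T$ is the row $w-w'$.

A *state* of a gadget is a tuple $\sigma=(i,j,Y^0,Y^1)$, where $1\le j\le h<i\le2h$, and $Y^0,Y^1$ are permutation matrices with $Y^0_{11}=0$ and $Y^1_{11}=1$. The state makes the following inequalities tight:

- $a_l=w$ for $l\le i$, and $a_l=p_l$ for $l\ge i$;
- $a'_l=w'$ for $l\le j$, and $a'_l=p_l$ for $l\ge j$;
- $Y$ vanishes outside the support of $Y^0+Y^1$.

Two permutations of three elements differ by a single cycle. Hence these equations determine the gadget as an affine function of $p$, with
$$w=p_i,\qquad w'=p_j,\qquad Y=Y^0+(p_i-p_j)(Y^1-Y^0).$$
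This is feasible for every $p$ in the simplex. A choice of states for all gadgets therefore defines a $q$-dimensional face, parametrized by $p$. We regard slopes on all these faces as linear functions of $p$. The slope of a linear function $f$ is a fixed term plus one *contribution* per gadget, which depends only on the state of that gadget.

Let $Z_g$ be the difference of the two possible matrices $Y^1$, placed in gadget $g$. The vectors $Z_g$ are linearly independent and lie in $\operatorname{lin}P$. Call $f$ *active* at $g$ if $f(Z_g)\ne0$.

**Lemma 4** *If $f$ is active at $g$, the contribution of $g$ takes at least $q^2/64$ values as its state varies.*

*Proof:* Let $C$ be the matrix of coefficients of $f$ on $Y$, with $C_{11}=0$. The contribution has the form
$$U_i+V_j+\alpha(p_i-p_j),\qquad \alpha=\langle C,Y^1\rangle-\langle C,Y^0\rangle,$$
where $U_i$ depends only on $i$, and $V_j$ only on $j$.

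By assumption, $\langle C,Y^1\rangle$ takes two values. The three even permutation matrices have the same sum as the three odd ones, and each triple contains exactly one candidate for $Y^1$. So $\langle C,Y^0\rangle$ also takes at least two values, and $\alpha$ takes at least three.

Put $\mathcal U_\alpha=\{U_i+\alpha p_i\}_i$ and $\mathcal V_\alpha=\{V_j-\alpha p_j\}_j$. For $\alpha\ne\alpha'$, the direction spaces of $\mathcal U_\alpha$ and $\mathcal U_{\alpha'}$ together span every $p_i-p_{i'}$. Their dimensions thus sum to at least $h-1$. So at most one $\mathcal U_\alpha$ has affine dimension below $e=\lceil(h-1)/2\rceil$, and likewise at most one $\mathcal V_\alpha$.

Take an $\alpha$ for which both dimensions are at least $e$. Choose $\lfloor e/2\rfloor+1$ affinely independent points of $\mathcal U_\alpha$. Then choose $\lceil e/2\rceil+1$ points of $\mathcal V_\alpha$ that are distinct modulo the direction space of the former points. All pairwise sums are distinct, and there are at least $(e+1)^2/4\ge q^2/64$ of them. ■

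**Theorem 5** *For every $q\ge2$ there is a 0/1 polytope $P$, defined by a totally unimodular system of size $q^{O(1)}$, such that $\varphi(\Lambda(P),q)\ge q^2/64-1$ for every change of variables $\Lambda$.*

*Proof:* Let $R=\lceil q^2/64\rceil$. By Lemma 2, it suffices to find states for which the coordinates of $\Lambda$ have $R$ distinct slopes. We may ignore constant terms and treat these coordinates as linear functions.

Say that a function *depends* on $g$ if the contribution of $g$ varies with its state. Call two coordinates *far* if their difference depends on more than $\kappa$ gadgets.

To choose $\kappa$ we use the Kolmogorov–Rogozin inequality [R61]. If $s$ independent real random variables each take no value with probability above $1-\eta$, their sum takes any given value with probability $O((\eta s)^{-1/2})$. Choose the states independently and uniformly, and evaluate the contributions at a generic $p$. A gadget has at most $2q^2$ states, so we may take $\eta=1/(2q^2)$. For a suitable $\kappa=O(q^2R^4)$, two far coordinates then have equal slopes with probability less than $R^{-2}$. Set $B=R+R^2(2\kappa+1)$.

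If some $R$ coordinates are pairwise far, the union bound finishes the proof. Otherwise take a maximal pairwise far set, and call its fewer than $R$ members *centers*. Group the coordinates into clusters by assigning each to a center that is not far from it.

The images of the $Z_g$ are linearly independent, because $\Lambda$ is injective. So fewer than $R$ of these images are constant on every cluster. For each other $g$ there is a coordinate $f^g$ whose difference from its center is active at $g$. At least $R(2\kappa+1)$ such gadgets use the same center $c$.

Among these gadgets, draw an arc from $g$ to $g'\ne g$ if $f^g-c$ depends on $g'$. Out-degrees are at most $\kappa$, so every subgraph has a node with at most $2\kappa$ neighbors. Hence there is an independent set of $R$ gadgets. Fix the states of all other gadgets. For $g$ in this set, the slope of $f^g-c$ is now determined by the state of $g$, and by Lemma 4 it has at least $R$ possible values. Choose the $R$ states one at a time so that the slopes are distinct. ■

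A 0/1 matrix is *totally balanced* if its bipartite row-column graph has no chordless cycle of length at least six. If such a matrix $A$ has no zero column, then $\{x\ge0:Ax=\mathbf 1\}$ is a 0/1 polytope or is empty [FHO74].

**Theorem 6** *For every $q\ge1$ there is a totally balanced matrix $A$ with $O(q2^q)$ rows and columns such that $P=\{x\ge0:Ax=\mathbf1\}$ satisfies:*

*(a) $\varphi(P,q)=2^{q+1}-2$;*

*(b) $\varphi(\Lambda(P),q)\ge2^{q/2}-1$ for every change of variables $\Lambda$.*

*Proof:* Let $k=q+1$, and list the nonempty proper subsets of $[k]$ as $S_1,\dots,S_m$. The variables are *layers* $x^0,\dots,x^m\in R^k$ and scalars $z_t,z'_t$. For each $t\in[m]$, order $[k]$ so that $S_t$ is an initial segment. *Block* $t$ consists of the equations
$$x^{t-1}(I)+x^t([k]\setminus I)=1\quad\text{for every initial segment } I,\text{ including }\emptyset\text{ and }[k],$$
$$x^{t-1}(S_t)+z_t+z'_t=1.$$

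Within one block, the columns of a given layer have nested sets of rows. Suppose there is a chordless cycle of length at least six. It avoids the columns $z_t,z'_t$, which have degree one. If all its rows lie in one block, then two of its columns lie in one layer, and nesting gives them two common neighbors on the cycle. Otherwise the cycle passes between some blocks $t$ and $t+1$ at two different columns of layer $t$. Nesting gives these columns a common neighbor on the cycle in each block. In both cases four nodes of the cycle form a 4-cycle, a contradiction.

(a) The equations say that all layers equal one probability vector $x$, and that $z_t+z'_t=1-x(S_t)$. Setting one of $z_t,z'_t$ to zero for each $t$ gives a $q$-dimensional face. The slopes $\ell_t$ of $1-x(S_t)$ are nonzero and distinct, which proves (a). Two of them are proportional only if their sets are complementary.

(b) Among these faces, choose one on which the coordinates of $\Lambda$ have the largest number $L$ of distinct slopes. Group the coordinates into classes by slope. Let $c^t$ be the image, under the linear part of $\Lambda$, of the direction that raises $z_t$ and lowers $z'_t$ by one. The $c^t$ are linearly independent, so at most $L$ of them are constant on every class.

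Take any other $t$, and switch the choice between $z_t$ and $z'_t$. This adds $\pm c^t_j\ell_t$ to the slope of coordinate $j$, with a common sign, so some class splits. By maximality, two coordinates from different classes must acquire the same slope. Thus $\ell_t$ is proportional to a difference of two of the $L$ original slopes. Each pair of slopes accounts for at most two indices $t$, so
$$2^{q+1}-2\le L+2\binom L2=L^2.$$
Hence $L\ge2^{q/2}$, and at most one of the slopes is zero. ■

## 4 A General Counting Lemma

We now show that many slopes on a large face force many slopes on a small one. A *down-set* is a set $\Delta\subseteq Z^r_+$ that contains every nonnegative integer vector lying below one of its members. Write $\Delta_I$ for the members with support in $I$. For a set $J$ of functions, write $J|_K$ for the set of their restrictions to $K$.

**Lemma 7** *Let $K$ be a pointed polyhedral cone of dimension $r$. There are faces $K_I$ of dimension $|I|$, for $I\subseteq[r]$, and a down-set $\Delta(J)\subseteq Z_+^r$ for each finite set $J$ of linear functions on $K$, such that:*

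*(a) $|\Delta(J)|=|J|$;*

*(b) $J'\subseteq J$ implies $\Delta(J')\subseteq\Delta(J)$;*

*(c) $|\Delta(J)_I|\le\big|\,J|_{K_I}\big|$ for every $I$.*

*Proof:* We use induction on $r$; the case $r=0$ is trivial. Apply the lemma to a facet $K'$, obtaining $K_I$ for $I\subseteq[r-1]$.

Let $K_{I\cup\{r\}}$ be a face of dimension $|I|+1$ that contains $K_I$ and is not contained in $K'$. To see that one exists, work modulo the span of $K_I$. The faces of this dimension containing $K_I$ become the extreme rays of a pointed cone, and these cannot all lie in one facet.

For $t\ge0$, let $J_t$ be the set of functions on $K'$ that have more than $t$ extensions in $J$. Define
$$\Delta(J)=\bigcup_{t\ge0}\Delta(J_t)\times\{t\}.$$
The sets $J_t$ decrease with $t$, grow with $J$, and have total size $|J|$. So $\Delta(J)$ is a down-set satisfying (a) and (b). For $I\subseteq[r-1]$, property (c) is inherited from $J_0=J|_{K'}$. Finally,
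$$|\Delta(J)_{I\cup\{r\}}|=\sum_t|\Delta(J_t)_I|\le\sum_t\big|\,J_t|_{K_I}\big|.$$
A function on $K_I$ that is counted $s$ times on the right is the restriction of $s$ members of $J$ that agree on $K'$. These members differ at every point of $K\setminus K'$, so they remain distinct on $K_{I\cup\{r\}}$. This proves (c). ■

### 4.1 Applying the lemma

**Theorem 8** *Let $P$ be a 0/1 polytope with $\varphi(P,k)<2^{k+1}-2$ for some $k\ge1$. Then for every $q$,*
$$\varphi(P,q)\le\sum_{i=0}^k\binom{q+1}{i}-2. \tag{1}$$
*For every $k$ and $q$, some such $P$ attains this bound. In particular, a class of 0/1 polytopes either has $\varphi(\mathcal P,q)=2^{q+1}-2$ for all $q$, or has $\varphi(\mathcal P,q)$ bounded by a polynomial.*

*Proof:* Let $F$ be a face of dimension at most $q$. Apply Lemma 7 to the cone over $F\times\{1\}$, whose faces of dimension $i+1$ correspond to the faces of $F$ of dimension $i$. Let $J$ consist of the homogenized coordinates and the homogenized constants $0$ and $1$. Then $|J|=\rho(F)+2$.

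On an extreme ray $J$ has two restrictions, so $\Delta(J)$ consists of 0/1 vectors. On a face of the cone of dimension $k+1$ it has fewer than $2^{k+1}$ restrictions, so these vectors have at most $k$ ones. This proves (1).

For equality, consider the binary strings $(s_0,\dots,s_q)$ such that $(0,s_0,\dots,s_q)$ changes value at most $k$ times. Their number is the sum in (1), and two of them are constant. Use the strings as the rows of a matrix, and let $P$ be the convex hull of its columns. The strings with one change show that $P$ is a $q$-simplex, so it attains (1). The pattern $1010\cdots$ occurs on no $k+1$ columns, so $\varphi(P,k)<2^{k+1}-2$. ■

For $k=1$ the bound (1) equals $q$. This gives a converse to Lemma 6 of [BZ10].

**Corollary 9** *For a 0/1 polytope $P$ the following are equivalent:*

*(a) $\varphi(P,1)\le1$;*

*(b) any two adjacent vertices of $P$ are comparable coordinatewise;*

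*(c) $P$ is defined by $0\le x\le1$ and constraints of the forms $x_i\le x_j$, $x_j=0$ and $x_j=1$.*

*Proof:* Lemma 2 shows that (a) and (b) are equivalent, and (c) implies (a) by [BZ10, Lemma 6].

Assume (a). Theorem 8 gives $\rho(F)\le\dim F$ for every face. The reverse inequality always holds, because the slopes span the dual of $\operatorname{lin}F$. Taking $F=P$, the distinct nonconstant coordinates parametrize the affine hull of $P$. That hull is therefore defined by equations $x_i=x_j$, $x_j=0$ and $x_j=1$.

On a facet $F$ we have $\rho(F)<\rho(P)$. So some equation of one of these forms holds on $F$ but not on $P$. The inequality defining $F$ can thus be taken to be a bound or a precedence. ■

For general integral polytopes, the rate of exponential growth is always an integer.

**Theorem 10** *Let $\mathcal P$ be a nonempty class of integral polytopes with $\varphi(\mathcal P,1)<\infty$. There are integers $b,k\ge1$ such that $b^q\le\varphi(\mathcal P,q)+1=O(q^{k-1}b^q)$.*

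*Proof:* Put $\beta=\varphi(\mathcal P,1)+1$. Let $b\le\beta$ be the largest integer for which the lower bound holds for all $q$. Choose $k$ with $\varphi(\mathcal P,k)+1<(b+1)^k$.

For a face $F$ of dimension at most $q$, apply Lemma 7 to its cone of feasible directions at a vertex. Let $J$ consist of the slopes and zero. Each face of this cone spans $\operatorname{lin}F'$ for some face $F'$ of $F$. So every member of $\Delta(J)$ has all entries below $\beta$, and fewer than $k$ entries that are at least $b$. Hence $\rho(F)+1\le\sum_{i<k}\binom qi\beta^ib^{q}$. ■

## 5 Perfect Matchings

Let $PM(G)$ be the perfect matching polytope of a loopless multigraph $G$. By [E65], it is defined by nonnegativity, the degree equations, and $x(\delta(S))\ge1$ for odd sets $S$. We begin with the example.

**Lemma 11** *For $q\ge5$ there is a simple graph $G$ with $\varphi(PM(G),q)\ge3q^2+q-24$.*

*Proof:* Start with two nodes joined by $k=q+1$ parallel edges. We maintain a simplex face with vertices indexed by $[k]$. Label each edge by the set of vertices of the face that use it. The labels at any node then partition $[k]$.

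Split the edges at a node $v$ into nonempty groups $B_1,B_2,B_3$. Replace $v$ by a triangle $v_1v_2v_3$, attach $B_i$ to $v_i$, and require exactly one matching edge to leave the triangle. The face lifts to an isomorphic face, on which the triangle edge opposite $v_i$ has value $x(B_i)$. We use two cases:

- If $|B_2|=|B_3|=1$, then $v_1$ has the same partition as $v$, and the complement of the union of the two chosen classes appears as a label.
- If $|B_2|=2$ and $|B_3|=1$, then the partition at $v_1$ has two classes merged.

For $j=1,\dots,k-4$, take the first node through the partitions consisting of $\{1,\dots,j\}$ and singletons. Do the same at the second node with the class $\{1\}\cup\{k-j+2,\dots,k\}$. At each stage, apply the first case to every pair of classes. Finally subdivide every edge twice. This makes the graph simple and closes the set of labels under complementation.

Stage $j=1$ supplies all $\binom{k+1}2$ sets of size one or two. On each side, the later stages supply $\sum_{j=2}^{k-4}(k-j)=\binom{k-1}2-6$ sets formed by the large class and one more element. These sets contain $1$ and have sizes between $3$ and $k-3$. Only $\{1,2,k\}$ arises on both sides. With complements, the number of labels is at least
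$$2\left[\binom{k+1}2+2\binom{k-1}2-13\right]=3q^2+q-24. \qquad■$$

For the upper bound, fix a face $F$ of dimension $q\ge1$ and delete the edges that vanish on it. Assume for now that $G$ is connected and has at least four nodes. Regard each edge as a 0/1 function on the matchings in $F$.

An odd cut is *$F$-tight* if every matching in $F$ meets it exactly once, and *nontrivial* if both shores have at least three nodes. Given a nontrivial $F$-tight cut, replace the graph by the two graphs obtained by shrinking one shore. Repeat in the resulting graphs until no such cut remains, and call the final graphs *pieces*.

The pieces form a tree whose links are the cuts used. Each such cut is the star of a node in each of the two pieces it links. Every piece is connected and has at least four nodes.

For a piece $H$, let $n$ and $m$ be its numbers of nodes and edges, and let $M$ be the dimension of the span of its edge functions. The edges at a node $v$ are the indicators of a partition of the matchings in $F$. They are therefore linearly independent and sum to $1$, so the degree $d_v$ is at most $M$. Put $a_v=(d_v-3)_+$ and $\mu=(M-3)_+$.

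Order the pieces so that each $H_t$ with $t>1$ is linked to an earlier piece, by a cut with $k_t$ edges. Set $k_1=0$.

**Lemma 12** *(a) In every piece, $\sum_va_v\le2\mu-(n-4)$, and at most $M+2$ edges meet any given pair of nodes.*

*(b) If $\gamma$ is nondecreasing and $\theta(l)-\theta(l-1)\le\gamma(l)$ for all $l\ge1$, then*
$$\sum_t\big(\theta(M_t)-\theta(k_t)\big)\le\sum_{l=1}^{q+1}\gamma(l).$$

*Proof:* (a) We first compute $M$. Let $x$ be the average of the matchings in $F$, and let $y$ be its restriction to $H$. Then $y>0$, and no nontrivial odd cut inequality of $H$ is tight at $y$. So $y$ is relatively interior to $PM(H)$, whose affine hull is given by the degree equations.

For a shrunk node $v$ and an edge $e$ at $v$, average the matchings in $F$ that contain $e$. Let $z^{v,e}$ be the part of this average inside $v$. The linear map $y'\mapsto y'+\sum_{v,e}y'_ez^{v,e}$ sends $PM(H)$ into $PM(G)$ and sends $y$ to $x$. It therefore sends all of $PM(H)$ into $F$. Thus $F$ projects onto $PM(H)$, and $M=\dim PM(H)+1$. This equals $m-n+2$ if $H$ is bipartite, and $m-n+1$ otherwise.

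Every edge of $H$ lies in a perfect matching. So if $n=4$, the underlying simple graph is $C_4$ or $K_4$. If $n\ge6$, then $H$ is 3-connected. Indeed, a separating pair $\{u,v\}$ leaves either exactly two components, both odd, or only even components. The larger odd component, or an even component together with $u$, would give a nontrivial $F$-tight cut.

If $H$ is 3-connected, then all degrees are at least three and
$$\sum_v a_v=2m-3n\le2\mu-(n-4).$$
Deleting two nodes leaves a connected graph, so at most $m-(n-3)\le M+2$ edges meet them.

For $C_4$ we have $m=M+2$, and so
$$\sum_v(d_v-2)=2(M-2). \tag{2}$$
Each term lies between $0$ and $M-2$. Thus either $M=2$ and all terms vanish, or at least two are positive. In both cases $\sum_v a_v\le2\mu$.

(b) Suppose two matchings in $F$ use the same edge of an $F$-tight cut. Exchanging their parts inside one shore gives two matchings with the same sum, so these also lie in $F$. Hence a function that is determined by each side of the cut separately is determined by the cut edge. It therefore lies in the span of the edges of the cut.

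Let $r_t$ be the dimension spanned by the edges of the first $t$ pieces, with $r_0=0$. We have just shown that $r_t-r_{t-1}=M_t-k_t$. Also $r_{t-1}\ge k_t$, and the last $r_t$ equals $q+1$. Hence
$$\theta(M_t)-\theta(k_t)\le\sum_{l=r_{t-1}+1}^{r_t}\gamma(l),$$
and we sum over $t$. ■

A *type* is a pair $\{f,1-f\}$ of nonconstant 0/1 functions. A node *sees* the types of its edges and of the sums of two of its edges. A node of degree $d$ sees exactly $\tau(d)$ types, where
$$\tau(d)=2^{d-1}-1\quad(1\le d\le5),\qquad \tau(d)=\binom{d+1}2\quad(d\ge5).$$
Put $\tau(0)=0$, and let $N(H)$ be the number of types seen in $H$.

Let $h,h'$ be two nodes of largest degree in $H$, with $d_h\ge d_{h'}$. Define the *gap* of $H$ to be $s=2\mu-a_h-a_{h'}\ge0$.

**Lemma 13** *There is an absolute constant $c$ such that every piece satisfies*
$$N(H)+\tfrac12\sum_va_v^2-\tau(M)-\mu^2\le\begin{cases}0,&s=0,\\ cn,&s>0.\end{cases}\tag{3}$$

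*Proof:* Suppose $s=0$. If $\mu=0$, then $M\le3$, and (3) holds because a space of dimension $M$ contains at most $2^M$ functions with values in $\{0,1\}$.

If $s=0$ and $\mu>0$, then $d_h=d_{h'}=M$. By Lemma 12(a), $n=4$ and the other nodes $v,v'$ have degree at most three. The stars of $h$ and $h'$ are both bases, so they define the same partition. The nodes $v,v'$ see only the types of their own edges, so only an edge $vv'$ could add a type. For $K_4$, this edge equals $1$ minus the edges $vh$ and $vh'$. For $C_4$, equation (2) gives $d_v=2$, so it equals $1$ minus an edge at $h$ or $h'$. In both cases its type is seen at $h$. Hence $N(H)=\tau(M)$, and (3) holds.

Now let $s>0$. We may assume $\mu\ge42$, since otherwise the left side of (3) is bounded by a constant. The edges at $h$ or $h'$ give at most $M+2$ distinct functions. If $s=1$, the star of $h$ is a basis, and the partition at $h'$ merges exactly two of its classes. There are then only $M+1$ functions. So $h$ and $h'$ together see at most
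$$\binom{M+\min(s,2)+1}{2}=\tau(M)+\min(s,2)\,\mu+O(1)$$
types.

Each other node sees at most $\binom{a_v+4}2=\frac12a_v^2+\frac72a_v+6$ types. The values $a_v$ at these nodes sum to at most $s$; let $a$ be the largest. Also
$$2\mu^2-a_h^2-a_{h'}^2\ge s(\mu+a_{h'}).$$
The left side of (3) is therefore at most
$$\min(s,2)\,\mu-\tfrac s2\,(\mu+a_{h'}-2a-7)+O(n).\tag{4}$$

If $s\le24$, then $a_{h'}\ge\mu-24$ and $a\le24$, so (4) is at most $O(n)$. If $s>24$, use $a\le a_{h'}$ and $3a\le2\mu$. The expression in parentheses is then at least $\mu/3-7\ge\mu/6$, so the subtracted term is at least $2\mu$. Again (4) is at most $O(n)$. ■

**Theorem 14** *For the class $\mathcal P$ of perfect matching polytopes, $\varphi(\mathcal P,q)=3q^2+O(q)$.*

*Proof:* Lemma 11 gives the lower bound. For the upper bound we show that $\rho(F)\le3q^2+O(q)$ for every face of dimension $q$. The face is a product over the connected components, and a bound $3q^2+Cq$ is superadditive. Components of dimension zero or with two nodes are immediate. We may therefore work in the setting above.

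We first bound the total error in (3). Define the *defect* of a piece as $2\mu-\sum_\Gamma(|\Gamma|-3)_+$, summed over the cuts $\Gamma$ linking it to other pieces. By Lemma 12(a), the defect is at least $n-4\ge0$. By Lemma 12(b) with $\theta(l)=(l-3)_+$, the defects sum to at most $2(q+1)$.

Keep only the links with $|\Gamma|\ge4$. In the resulting forest, a piece of degree one has defect at least $\mu\ge1$. A piece with positive gap and zero defect has degree at least three. A forest has no more nodes of degree at least three than nodes of degree one. So at most $4(q+1)$ pieces have positive gap, and together they have at most $18(q+1)$ nodes. The total error is $O(q)$.

The $\tau(k_t)$ types seen at the cut linking $H_t$ to an earlier piece were already seen in that piece. Each type accounts for at most two slopes, so
$$\rho(F)\le2\sum_t\big(N(H_t)-\tau(k_t)\big).$$
Now sum (3) over all pieces. Each linking cut contributes $\frac12(k_t-3)_+^2$ to the left side in each of two pieces. With $\theta(l)=\tau(l)+(l-3)_+^2$ we obtain
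$$\rho(F)\le2\sum_t\big(\theta(M_t)-\theta(k_t)\big)+O(q).$$
The increments of $\theta$ are $0,1,2,5,11$ for $l=1,\dots,5$, and $3l-7$ afterwards. Lemma 12(b) with $\gamma(l)=3l$ gives $\rho(F)\le3(q+1)(q+2)+O(q)$. ■
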